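\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\sd}{\mathbin{\triangle}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Stable}{\textsc{Stable}}
\newcommand{\M}{\mathsf{M}}

\title{A Complexity Dichotomy for Strong Stability\\ under Finite Sets of Decisive Hospital Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study many-to-one stable matching with ties when each hospital has its own rule for what counts as blocking. A rule is an arbitrary relation between the set of doctors that a hospital hires and the attitudes of its applicants. Fix a finite set of rules that contains the usual strong stability rules of one-seat hospitals with at most four applicants. We prove that deciding whether a stable matching exists is NP-complete unless three properties hold: the rural hospitals theorem, delta-matroid exchange among indifferent doctors, and closure of the doctors' outcomes under maximum, minimum, or median. If they hold and the rules are decisive, meaning that hiring one extra doctor is never optional, then we give a polynomial-time algorithm. For hospitals with preferences over sets, when all additive tie-breakings are also allowed, the first property implies the other two. In particular, next to these one-seat hospitals, every hereditary constraint that is not a matroid makes strong stability NP-complete for a suitable preference order, and so does every strict substitutable preference that violates the law of aggregate demand.
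\end{abstract}

\section{Introduction}

This paper concerns the matching model of Gale and Shapley~\cite{GS62} for doctors and hospitals whose preferences have ties. Among the stability notions for this model, we focus on strong stability. It forbids a pair in which one side gains by deviating and the other side does not lose. A strongly stable matching need not exist, but Irving~\cite{I94} showed that existence can be decided in polynomial time in the one-to-one case.

Much subsequent work has asked how complicated a hospital may be before this fails. Capacities can be handled~\cite{IMS03}. Kamiyama~\cite{K22} showed that an arbitrary matroid constraint on the hospital side can be handled, and later allowed matroids on both sides~\cite{K26}. On the other hand, apparently small changes make the problem NP-complete. Examples are edges that are not allowed to block~\cite{CH20} and hospitals that close when they are empty~\cite{K24}. Moreover, under constraints the definition of blocking is itself a modelling decision; see \cite[Appendix~A]{K22} for two natural definitions that disagree. Each variant has so far needed its own algorithm or reduction. It is natural to ask what the tractable variants have in common, and whether matroids are the end of the road.

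{\bf Our contribution.}
We treat the definition of blocking as a parameter. Given a matching, a hospital sees whom it has hired, and whether each applicant finds it better than, as good as, or worse than her current position. A \emph{rule} is any list of such situations that are declared stable. Let $\Gamma$ be a finite set of rules containing the strong stability rules of one-seat hospitals with at most four applicants. We prove that the existence problem for markets over $\Gamma$ is NP-complete unless all of the following hold (Theorem~\ref{thm:main}).
\begin{itemize}
\item In every market, all stable matchings match the same doctors.
\item For fixed attitudes of the applicants, the sets that a rule allows form a delta-matroid.
\item One of the operations maximum, minimum, and median preserves the doctors' stable outcomes in every market.
\end{itemize}
Conversely, if these properties hold and the rules are \emph{decisive}, then the problem is solvable in polynomial time. A rule is decisive if it never allows both a set and the same set plus one doctor under the same attitudes. This is automatic when a vacancy that can be filled counts as blocking, as in \cite{I94,K22}. Thus the structure theorems familiar from the one-to-one case~\cite{M99,M02} have general forms that characterize tractability, assuming ${\rm P}\ne{\rm NP}$. The criterion is decidable (Appendix~\ref{app:test}).

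The criterion becomes simpler when hospitals have preferences over sets of doctors and all additive tie-breakings of these preferences are allowed. Then the first property implies the other two. It holds exactly when, after any such tie-breaking, one more applicant changes the set of rejected applicants by at most one element (Theorem~\ref{thm:utility}). This class includes hospitals that treat doctors as complements. It excludes every strict substitutable preference that violates the law of aggregate demand (Corollary~\ref{cor:lad}). We also obtain a converse to the theorem of \cite{K22}: with its definition of blocking, and next to one-seat hospitals, every hereditary constraint other than a matroid gives an NP-complete problem for some preference order (Corollary~\ref{cor:matroid}).

Our algorithm does not use proposals. A linear relaxation splits the problem into a constraint satisfaction problem for the ranks that the doctors obtain and independent matching problems inside the ties. The main step, Lemma~\ref{lem:closure}, shows that closure of the ranks alone controls how these matching problems depend on the ranks.

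Since $\Gamma$ is finite, each hospital has boundedly many applicants, while the lists of doctors are unrestricted. Hence our algorithm does not replace the algorithms of \cite{K22,K26} for matroids given by oracles.

{\bf Related work.}
Strong stability is also known to be tractable for roommates~\cite{S05,Ku16}, and when one side has ties and the other has asymmetric pairwise preferences~\cite{CJ21}. Its relation to the core is studied in \cite{BJNO22}. The hardness results of \cite{CH20,K24} are precursors of our Lemma~\ref{lem:hard1}, since both models violate the rural hospitals theorem.

Our classification is modelled on that of Schaefer~\cite{S78}. The closest earlier classification that we know is the work of Mayr and Subramanian~\cite{MS92} and Feder~\cite{F95} on stable configurations of networks of Boolean gates, which covers stable matching without ties. Nonexpansive maps, and the fact that they preserve medians when they preserve distances, come from that theory. Feder~\cite{F01} showed that relations other than delta-matroids can copy a variable, and this idea underlies Lemma~\ref{lem:hard2}. We use the algorithm of Kazda, Kolmogorov, and Rol\'{\i}nek~\cite{KKR19} for even delta-matroids. Lemma~\ref{lem:support}(1) extends the complementary slackness of fractional stable matchings~\cite{RRV93,AR94}; see \cite{Ku18} for a polyhedral treatment of strong stability. Viewing fractional solutions as integral solutions on graph covers is an idea from coding theory~\cite{VK05}.

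\section{Preliminaries}

We write $[q]:=\{1,\dots,q\}$, $X+e:=X\cup\{e\}$, and $X-e:=X\setminus\{e\}$. The symmetric difference is denoted by $\sd$, and the characteristic vector of $X$ by $\chi_X$. For a vector $y$, let $y(X):=\sum_{e\in X}y_e$ and $Z(y):=\{e\mid y_e=0\}$. For a family $\mathcal F$ of sets, let $\mathcal F|B:=\{X\cap B\mid X\in\mathcal F\}$, and let $\conv\mathcal F$ be the convex hull of its characteristic vectors.

We regard $\max$, $\min$, and the median $\med$ as ternary operations acting coordinatewise. For such an operation $\varphi$, its dual $\varphi^*$ is $\min$, $\max$, and $\med$, respectively.

\subsection{Problem formulation}

Let $P$ be a finite set, whose elements are called \emph{ports}. A \emph{configuration} on $P$ is a pair $(X,y)$ with $y\in\{-1,0,1\}^P$ and $X\subseteq Z(y)$. We call $y_e$ the \emph{sign} of $e$. The \emph{state} of $e$ is the symbol $\M$ (matched) if $e\in X$, and is $y_e$ otherwise. A \emph{rule} $R$ is a set of configurations on $P$. Its \emph{fibers} are the families
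\[
R[y]:=\{X\mid (X,y)\in R\}.
\]
The rule is \emph{decisive} if no fiber contains sets $X,X'$ with $|X\sd X'|=1$.

A \emph{market} over a set $\Gamma$ of rules is a finite bipartite graph with doctors $D$, hospitals $H$, and edges $E$. Parallel edges are allowed. Let $E(v)$ be the set of edges at a vertex $v$. Each edge $e$ has a \emph{rank} $r(e)>0$, and its doctor prefers higher ranks. Each hospital $h$ has a rule $R_h\in\Gamma$, whose ports are identified with $E(h)$.

A \emph{matching} is a set $\mu\subseteq E$ with at most one edge at each doctor. The \emph{level} $\ell_\mu(d)$ of a doctor $d$ is the rank of her edge in $\mu$, or $0$ if she is unmatched. For $\ell\in\mathbb R^D$ and $e\in E(d)$, define
\[
y^\ell_e:=\sgn(r(e)-\ell(d)),
\]
and let $y^\ell_v$ be the restriction of $y^\ell$ to $E(v)$. Note that
\begin{equation}\label{eq:dual}
y^{\varphi(\ell_1,\ell_2,\ell_3)}=\varphi^*(y^{\ell_1},y^{\ell_2},y^{\ell_3}).
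\end{equation}
In a matching $\mu$, a vertex $v$ \emph{sees} the configuration $(\mu\cap E(v),y^{\ell_\mu}_v)$. The matching is \emph{stable} if every hospital $h$ sees a member of $R_h$. The problem $\Stable(\Gamma)$ asks whether a given market over $\Gamma$ has a stable matching.

The model of \cite{K22} gives the basic example. Let $\mathcal F$ be a non-empty hereditary family on $P$, and let $\succsim$ be a weak order on $P$. The rule $R(\mathcal F,\succsim)$ consists of the configurations $(X,y)$ such that $X\in\mathcal F$ and the following hold for every $e\notin X$ with $y_e\ge0$.
\begin{itemize}
\item $X+e\notin\mathcal F$.
\item If $f\in X$ and $X+e-f\in\mathcal F$, then $f\succsim e$, and $f\succ e$ in case $y_e=1$.
\end{itemize}
This rule is decisive, and it expresses strong stability. If $\mathcal F$ consists of the sets of size at most one, we call it a \emph{one-seat rule}. Thus a one-seat hospital may be empty only if all its ports have sign $-1$. It may hold $e$ only if all better ports have sign $-1$ and no port tied with $e$ has sign $1$.

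\emph{Throughout the paper, $\Gamma$ is finite and contains all one-seat rules with at most four ports.} We consider three conditions.
\begin{itemize}
\item[\bf (S1)] In every market over $\Gamma$, all stable matchings match the same doctors.
\item[\bf (S2)] Every non-empty fiber of every rule in $\Gamma$ is a delta-matroid (see Section~\ref{sec:delta}).
\item[\bf (S3)] There is $\varphi\in\{\max,\min,\med\}$ such that, in every market over $\Gamma$, the set $\{\ell_\mu\mid\mu\text{ is stable}\}$ is closed under $\varphi$.
\end{itemize}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a finite set of rules containing all one-seat rules with at most four ports.
\begin{enumerate}
\item[(1)] If one of {\rm (S1)}, {\rm (S2)}, {\rm (S3)} fails, then $\Stable(\Gamma)$ is NP-complete.
\item[(2)] If all three hold and every rule in $\Gamma$ is decisive, then in polynomial time we can find a stable matching or determine that none exists.
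\end{enumerate}
\end{theorem}

\subsection{Basics of delta-matroids and Boolean constraints}\label{sec:delta}

A non-empty family $\mathcal F$ is a \emph{delta-matroid}~\cite{B87} if, for all $X,X'\in\mathcal F$ and $a\in X\sd X'$, there is $b\in X\sd X'$ with $X\sd\{a,b\}\in\mathcal F$. Here $b=a$ is allowed. It is \emph{even} if the sizes of its members have the same parity. Any two members of a delta-matroid are connected by a sequence of exchanges. Hence a delta-matroid that is a fiber of a decisive rule is even.

\begin{lemma}[Gelfand and Serganova; see \cite{BGW03}]\label{lem:polytope}
A non-empty family $\mathcal F$ is a delta-matroid if and only if $|X\sd X'|\le2$ whenever $\chi_X,\chi_{X'}$ are adjacent vertices of $\conv\mathcal F$. In particular, the members of a delta-matroid that lie on a non-empty face form a delta-matroid.
\end{lemma}

\begin{lemma}\label{lem:product}
Let $\mathcal F$ be a delta-matroid and $B$ a set. Assume that every two-element set of the form $X\sd X'$ with $X,X'\in\mathcal F$ is contained in $B$ or disjoint from $B$. Then $(X\setminus B)\cup(X'\cap B)\in\mathcal F$ for all $X,X'\in\mathcal F$. Furthermore, $\mathcal F|B$ is a delta-matroid, and it is even if $\mathcal F$ is even.
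\end{lemma}
\begin{proof}
As long as there is $a\in(X\sd X')\cap B$, replace $X$ by the set $X\sd\{a,b\}$ given by the exchange axiom. By assumption $b\in B$, so this proves the first statement. Consequently, $\mathcal F|B$ is a copy of the face of $\mathcal F$ obtained by fixing the coordinates outside $B$.
\end{proof}

In an \emph{edge constraint problem}, we are given a loopless multigraph and, for each vertex $v$, an explicitly listed family $\mathcal F_v$ of subsets of $E(v)$. We seek an edge set $M$ with $M\cap E(v)\in\mathcal F_v$ for every $v$.

\begin{lemma}[Kazda, Kolmogorov, and Rol\'{\i}nek~\cite{KKR19}]\label{lem:kkr}
If every $\mathcal F_v$ is an even delta-matroid, then in polynomial time we can find a solution or determine that none exists.
\end{lemma}

\begin{lemma}[Schaefer~\cite{S78}; see also \cite{JCG97}]\label{lem:schaefer}
A Boolean relation is closed under $\max$, $\min$, or $\med$ if and only if it is defined by a dual Horn, Horn, or {\rm 2}-CNF formula, respectively. For a finite set $\Lambda$ of non-empty Boolean relations, satisfiability of conjunctions of $\Lambda$-constraints is NP-complete unless all members of $\Lambda$ share one of the following six properties: containing the all-zero vector, containing the all-one vector, being affine over ${\rm GF}(2)$, and being closed under $\max$, under $\min$, or under $\med$.
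\end{lemma}

\subsection{Three gadgets}\label{sec:gadgets}

All hospitals in the following gadgets are one-seat hospitals with at most three ports.

A \emph{switch} has doctors $p,p'$ and hospitals $g,g'$ with preferences
\[
p\colon g\succ g',\qquad p'\colon g'\succ g,\qquad g\colon p'\succ p,\qquad g'\colon p\succ p'.
\]
Its stable matchings are its two perfect matchings. We give the edges of $p$ the ranks $4$ and $2$.

An \emph{anchor} forces a given port of another hospital to be unmatched with a prescribed sign. The port is joined to a new doctor $d$, whose only other edge goes to a new hospital $g$. A new doctor $a$ has the list $g\sim g'$, where $g'$ is a new hospital whose only applicant is $a$. The hospital $g$ prefers $d$ to $a$. The edges of $a$ always have non-negative signs, so both $g$ and $g'$ must be filled. Hence their rules are satisfied exactly when $a$ is at $g'$ and $d$ is at $g$. The ranks of the two edges of $d$ then determine the sign of the port.

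A \emph{counter} with demand $m$ is attached to a set $Q$ of at most three ports, where $0\le m\le|Q|$. It has one new doctor for each port in $Q$, and $|Q|-m$ shared hospitals, each indifferent among these doctors. The first tie of a doctor consists of her port and all shared hospitals. Her second tie consists of two private hospitals with no other applicants. She cannot fill both private hospitals, so in a stable matching she is matched within her first tie. Then all shared hospitals must be filled. Hence all ports in $Q$ have sign $0$, and exactly $m$ of them are matched. Conversely, every choice of $m$ matched ports extends to an assignment that satisfies all rules of the counter.

\subsection{A local form of the rural hospitals theorem}

The \emph{slack} of two configurations $\gamma=(X,y)$ and $\gamma'=(X',y')$ on the same ports is
\[
s(\gamma,\gamma'):=\langle\chi_X-\chi_{X'},\,y-y'\rangle=-y'(X)-y(X').
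\]
The pair is \emph{tight} if its slack is $0$. A rule is \emph{monotone} if every pair of its configurations has non-negative slack.

For a doctor $d$, let $R_d$ be the set of the $|E(d)|+1$ configurations that she sees when she takes one of her edges or none. Two members of $R_d$ have slack $-1$ if she is unmatched in exactly one of them. Otherwise they have slack $0$, because $\sgn(r(e)-r(f))+\sgn(r(f)-r(e))=0$.

\begin{lemma}\label{lem:monotone}
Condition {\rm (S1)} holds if and only if every rule in $\Gamma$ is monotone. In this case, the configurations that a hospital sees in any two stable matchings form a tight pair.
\end{lemma}
\begin{proof}
Take two stable matchings. The slack is a sum over edges, so the total slack at the hospitals equals the total slack at the doctors. The latter is minus the number of doctors matched in exactly one of the two matchings. If all rules are monotone, then this number is $0$ and every hospital has slack $0$.

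Conversely, let $\gamma=(X,y)$ and $\gamma'=(X',y')$ be members of $R\in\Gamma$ with negative slack. We construct a market with stable matchings $\sigma,\tau$. Take two hospitals with rule $R$. The first is to see $\gamma$ in $\sigma$ and $\gamma'$ in $\tau$, and the second is to see them in the opposite order. The \emph{type} of a port is the pair of its states in $\sigma$ and $\tau$. Put
\[
n_t:=|\{e\in X\mid y'_e=t\}|+|\{e\in X'\mid y_e=t\}|\qquad(t=\pm1).
\]
The two hospitals together have $n_t$ ports of type $(\M,t)$ and $n_t$ ports of type $(t,\M)$. Since the slack is $n_{-1}-n_1$, we have $n_1>n_{-1}$. We attach doctors as follows.
\begin{itemize}
\item A port of type $(\M,0)$ and its copy in the other hospital, which has type $(0,\M)$, share a doctor who is indifferent between them.
\item Each port of type $(-1,\M)$ shares a doctor with its own port of type $(\M,1)$, which she prefers. In the same way, each port of type $(\M,-1)$ is paired with a preferred port of type $(1,\M)$.
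\item Each remaining port of type $(\M,1)$ or $(1,\M)$, and each port of type $(\M,\M)$, gets a doctor with no other edge.
\item Each port that is never matched is joined to the doctor $p$ of its own switch. Her levels in $\sigma$ and $\tau$ can be chosen freely from $\{2,4\}$. Together with a rank in $[5]$ for the port, this realizes every pair of signs.
\end{itemize}
This defines stable matchings $\sigma$ and $\tau$. Since $n_1>n_{-1}$, some doctor has only a port of type $(\M,1)$. She is matched in $\sigma$ but not in $\tau$.
\end{proof}

\section{Algorithm}\label{sec:algorithm}

In Sections~\ref{sec:algorithm} and~\ref{sec:correctness}, we assume (S1), (S2), and (S3) with the operation $\varphi$, and we fix a market over $\Gamma$.

\subsection{The linear relaxation}

A \emph{fractional solution} assigns a probability distribution $\lambda_v$ on $R_v$ to every vertex $v\in D\cup H$, so that the state of each edge has the same distribution at both of its ends. This is a linear system of polynomial size. Every stable matching gives a fractional solution, so we may assume that the system is feasible.

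Let $K_v$ be the set of configurations that have positive probability at $v$ in some fractional solution. We can compute these sets by solving one linear program for each configuration. By averaging, there is a rational fractional solution $\lambda$ whose support at every vertex $v$ is exactly $K_v$. We fix such a solution. For each hospital $h$, define $Y_h:=\{y\mid K_h[y]\ne\emptyset\}$.

\begin{lemma}\label{lem:support}
The following statements hold for every hospital $h$.
\begin{enumerate}
\item[(1)] Every pair of configurations in $K_h$ is tight.
\item[(2)] For every $y\in Y_h$, the family $K_h[y]$ is a delta-matroid. It is even if $R_h$ is decisive.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\bar x_e$ and $\bar y_e$ be the expectations of $\chi_X(e)$ and $y_e$ under $\lambda$. They are the same at both ends of $e$. The expected slack of two independent samples from $\lambda_v$ is $-2\sum_{e\in E(v)}\bar x_e\bar y_e$. Hence its sum over the hospitals equals its sum over the doctors. Slacks at hospitals are non-negative by Lemma~\ref{lem:monotone}, and slacks at doctors are non-positive. Thus all slacks that occur with positive probability are $0$.

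(2) Let $z$ be the expectation of $\chi_X$ under $\lambda_h$, conditioned on the sign vector being $y$. All members of $K_h[y]$ lie on the smallest face of $\conv R_h[y]$ containing $z$. Conversely, every vertex of this face has positive weight in some representation of $z$ as a convex combination of vertices. Replacing the conditional distribution by this representation gives another fractional solution. Hence $K_h[y]$ is the vertex set of this face, and the claim follows from (S2) and Lemma~\ref{lem:polytope}.
\end{proof}

Consider the smallest equivalence relation on $E$ that relates two edges $e,f$ in each of the following cases.
\begin{itemize}
\item[\bf (C1)] They have the same doctor and the same rank.
\item[\bf (C2)] $\{e,f\}=X\sd X'$ for some hospital $h$, some $y\in Y_h$, and some $X,X'\in K_h[y]$.
\end{itemize}
We call its classes \emph{components}. A \emph{candidate} is a vector $\ell$ such that $\ell(d)\in\{0\}\cup\{r(e)\mid e\in E(d)\}$ for every doctor $d$, and $y^\ell_h\in Y_h$ for every hospital $h$. The level vector of every stable matching is a candidate. An edge $e$ is \emph{active} at $\ell$ if $y^\ell_e=0$.

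\begin{lemma}\label{lem:components}
The following statements hold.
\begin{enumerate}
\item[(1)] At every candidate, the edges of a component are all active or all inactive.
\item[(2)] Let $y\in Y_h$. A set $X\subseteq E(h)$ belongs to $K_h[y]$ if and only if $X\cap B\in K_h[y]|B$ for every component $B$. Each $K_h[y]|B$ is a delta-matroid, and it is even if $R_h$ is decisive.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) Let $\ell$ be a candidate. Edges related by (C1) have the same sign. For (C2), put $y':=y^\ell_h$ and choose $X''\in K_h[y']$. Lemma~\ref{lem:support}(1) gives
\[
y'(X)=-y(X'')=y'(X').
\]
Since $X\sd X'=\{e,f\}$, we obtain $y'_e=\pm y'_f$.

(2) By (C2), Lemma~\ref{lem:product} applies to $K_h[y]$ and each component. Apply it to the components one after another.
\end{proof}

Thus we can speak of active components. For a candidate $\ell$ and a component $B$ active at $\ell$, let $\Pi(B,\ell)$ be the following edge constraint problem: find $M\subseteq B$ such that
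\begin{align*}
|M\cap E(d)|&=1&&\text{for every doctor $d$ incident to $B$},\\
M\cap E(h)&\in K_h[y^\ell_h]|B&&\text{for every hospital $h$ incident to $B$}.
\end{align*}

\begin{lemma}\label{lem:assemble}
A candidate $\ell$ is the level vector of a stable matching if and only if $\Pi(B,\ell)$ has a solution for every component $B$ active at $\ell$. In this case, the union of such solutions is a stable matching.
\end{lemma}
\begin{proof}
By (C1) and Lemma~\ref{lem:components}(1), a doctor $d$ with $\ell(d)>0$ is incident to exactly one active component, and her edges in it are exactly those of rank $\ell(d)$. A doctor with $\ell(d)=0$ is incident to none. Hence, if $\mu$ is stable and $\ell_\mu=\ell$, then $\mu\cap B$ solves $\Pi(B,\ell)$.

Conversely, the union $\mu$ of the solutions is a matching with $\ell_\mu=\ell$. For an inactive component $B$, we have $K_h[y^\ell_h]|B=\{\emptyset\}$. Thus Lemma~\ref{lem:components}(2) gives $\mu\cap E(h)\in K_h[y^\ell_h]$ for every hospital $h$.
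\end{proof}

The problem $\Pi(B,\ell)$ depends on signs outside $B$. Its failure at one candidate therefore seems to say nothing about other candidates. The next lemma removes this difficulty.

\begin{lemma}\label{lem:closure}
The following statements hold for every hospital $h$.
\begin{enumerate}
\item[(1)] $Y_h$ is closed under $\varphi^*$.
\item[(2)] Let $y,y'\in Y_h$ satisfy $\varphi^*(y,y,y')=y$, and put $Z:=Z(y)\cap Z(y')$. Then $K_h[y']|Z\subseteq K_h[y]|Z$.
\end{enumerate}
\end{lemma}

The proof is given in Section~\ref{sec:closure}.

\subsection{Description of the algorithm}

Algorithm~\ref{alg:main} maintains a set $\mathcal B$ of discarded components. Let $L(\mathcal B)$ be the set of candidates at which no member of $\mathcal B$ is active.

\begin{algorithm}[h]
If there is no fractional solution, then output {\bf null} and halt.\\
Compute the sets $K_h$ and the components. Set $\mathcal B:=\emptyset$.\\
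\While{$L(\mathcal B)\neq\emptyset$}
{
Find $\ell\in L(\mathcal B)$ such that $\varphi(\ell,\ell,\ell')=\ell$ for every $\ell'\in L(\mathcal B)$.\\
\uIf{$\Pi(B,\ell)$ has no solution for some component $B$ active at $\ell$}
{Add $B$ to $\mathcal B$.}
\Else
{Output the union of one solution for each active component, and halt.}
}
Output {\bf null}.
\caption{Finding a stable matching}
\label{alg:main}
\end{algorithm}

\begin{lemma}\label{lem:time}
If $L(\mathcal B)\ne\emptyset$, then the vector required in Step~4 exists. Apart from solving the problems $\Pi(B,\ell)$, Algorithm~\ref{alg:main} runs in polynomial time.
\end{lemma}
\begin{proof}
Encode $\ell$ by the Boolean variables $[\ell(d)\ge r(e)]$ for $e\in E(d)$. The valid encodings are described by a chain of implications for each doctor. The signs $y^\ell_e=1,0,-1$ correspond to the values $(0,0),(1,0),(1,1)$ of the pair
\[
\big([\ell(d)\ge r(e)],\ [\ell(d)>r(e)]\big),
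\]
whose second entry is another variable or the constant $0$. This encoding reverses the order. By Lemma~\ref{lem:closure}(1), the condition $y^\ell_h\in Y_h$ therefore becomes a Boolean relation of bounded arity that is closed under $\varphi$. The condition that $e$ is inactive is the implication from the first entry of the pair to the second.

By Lemma~\ref{lem:schaefer}, $L(\mathcal B)$ is described by a dual Horn, Horn, or 2-CNF formula of polynomial size, according as $\varphi$ is $\max$, $\min$, or $\med$. In polynomial time we can test satisfiability and find the greatest, the least, or an arbitrary satisfying assignment, respectively. This assignment satisfies the requirement of Step~4. Finally, every iteration that does not halt discards a new component.
\end{proof}

\section{Correctness}\label{sec:correctness}

\begin{lemma}\label{lem:invariant}
Throughout Algorithm~\ref{alg:main}, we have $\ell_\mu\in L(\mathcal B)$ for every stable matching $\mu$.
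\end{lemma}
\begin{proof}
This is true when $\mathcal B=\emptyset$. Assume that it holds just before a component $B$ is discarded at a candidate $\ell$, and that $B$ is active at $\ell':=\ell_\mu$ for a stable matching $\mu$. Step~4 gives $\varphi(\ell,\ell,\ell')=\ell$. By \eqref{eq:dual}, we have $\varphi^*(y^\ell_h,y^\ell_h,y^{\ell'}_h)=y^\ell_h$ for every hospital $h$. Since $B$ is active at both candidates, Lemma~\ref{lem:closure}(2) gives
\[
K_h[y^{\ell'}_h]|B\subseteq K_h[y^\ell_h]|B.
\]
Thus the solution $\mu\cap B$ of $\Pi(B,\ell')$ also solves $\Pi(B,\ell)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
If the algorithm outputs a set of edges, then this set is a stable matching by Lemma~\ref{lem:assemble}. If it outputs {\bf null}, then either there is no fractional solution or $L(\mathcal B)=\emptyset$. In both cases there is no stable matching, in the second by Lemma~\ref{lem:invariant}. Since the rules are decisive, all constraints of $\Pi(B,\ell)$ are even delta-matroids by Lemma~\ref{lem:components}(2). Lemmas~\ref{lem:kkr} and~\ref{lem:time} give the running time.
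\end{proof}

\subsection{Proof of Lemma~\ref{lem:closure}}\label{sec:closure}

Condition (S3) speaks about stable matchings, whereas $K_h$ is defined by fractional solutions. We connect them through a larger market, which is used only in this proof.

Let $q$ be a common denominator of the entries of $\lambda$. For each vertex $v$, choose a sequence $\gamma_v(1),\dots,\gamma_v(q)$ in which each configuration $\gamma$ occurs $q\lambda_v(\gamma)$ times. For each edge $e$ between $d$ and $h$, the states of $e$ have the same distribution at both ends. Hence there is a permutation $\pi_e$ of $[q]$ such that $e$ has the same state in $\gamma_d(i)$ and $\gamma_h(\pi_e(i))$ for every $i$.

The \emph{cover} has a vertex $(v,\mathbf i)$ for each vertex $v$ and each $\mathbf i=(i_1,i_2,i_3)\in[q]^3$. For each edge $e$ between $d$ and $h$ and each $\mathbf i$, a copy of $e$ joins $(d,\mathbf i)$ to $(h,(\pi_e(i_1),\pi_e(i_2),\pi_e(i_3)))$. Every copy of a vertex $v$ is incident to exactly one copy of each edge in $E(v)$. Thus the cover inherits ranks and rules, and it is a market over $\Gamma$. For each $k\in[3]$, it has a stable matching $\sigma_k$ in which every vertex $(v,\mathbf i)$ sees $\gamma_v(i_k)$.

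Conversely, given any stable matching of the cover, take for each $v$ the distribution of the configuration seen by a uniformly random copy of $v$. These distributions form a fractional solution of the original market. Hence every copy of $h$ sees a member of $K_h$.

\subsubsection{Statement (1)}

Let $y_1,y_2,y_3\in Y_h$. Choose $\mathbf i$ such that $\gamma_h(i_k)$ has sign vector $y_k$ for each $k$. By (S3), the cover has a stable matching with level vector $\varphi(\ell_{\sigma_1},\ell_{\sigma_2},\ell_{\sigma_3})$. By \eqref{eq:dual}, the hospital $(h,\mathbf i)$ sees the sign vector $\varphi^*(y_1,y_2,y_3)$ in this matching. Hence this vector belongs to $Y_h$.

\subsubsection{Statement (2)}

We may assume that $y\ne y'$. Let $X'\in K_h[y']$, and choose $X\in K_h[y]$ minimizing
\[
\delta:=|(X\sd X')\cap Z|.
\]
We have to prove that $\delta=0$. Choose $i,j$ with $\gamma_h(i)=(X,y)$ and $\gamma_h(j)=(X',y')$, and consider the three distinct hospitals
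\[
h_1:=(h,(j,i,i)),\qquad h_2:=(h,(i,j,i)),\qquad h_3:=(h,(i,i,j)).
\]
In $\sigma_k$, the hospital $h_k$ sees $(X',y')$ and the other two see $(X,y)$.

For each $e\in Z$, let $e_1,e_2,e_3$ be the copies of $e$ at $h_1,h_2,h_3$, and let $D_e$ be the set of their three doctors. Put $m_e:=2\chi_X(e)+\chi_{X'}(e)$. In each of $\sigma_1,\sigma_2,\sigma_3$, all doctors in $D_e$ have level $r(e)$, and exactly $m_e$ of $e_1,e_2,e_3$ are matched. We modify the cover as follows, for every $e\in Z$.
\begin{itemize}
\item Detach $e_1,e_2,e_3$ from their doctors, and attach a counter with demand $m_e$ to these ports.
\item Add $m_e$ one-seat hospitals, called the \emph{substitutes} for $e$. Each is joined to all doctors in $D_e$ by edges of rank $r(e)$ and is indifferent among them.
\end{itemize}
Each $\sigma_k$ gives a stable matching $\sigma'_k$ of the modified market: the doctors who used $e_1,e_2,e_3$ move to the substitutes, and the counter fills the ports that they left. All old doctors keep their levels, and all old hospitals see the same configurations as before.

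By (S3), the modified market has a stable matching $\mu$ with level vector $\varphi(\ell_{\sigma'_1},\ell_{\sigma'_2},\ell_{\sigma'_3})$. In $\mu$, all doctors in $D_e$ still have level $r(e)$. Hence all $m_e$ substitutes for $e$ are filled. By the counter, the ports $e_1,e_2,e_3$ have sign $0$ and exactly $m_e$ of them are matched.

Regard a doctor at a substitute for $e$ as taking her copy of $e$. This gives each copy of each original vertex $v$ a configuration in $R_v$. An unmodified edge has the same state at both ends. For $e_1,e_2,e_3$, the states at the doctors and the states at the hospitals both consist of $m_e$ times $\M$ and $3-m_e$ times $0$. Averaging over the copies therefore still gives a fractional solution of the original market. Thus $h_1,h_2,h_3$ see members of $K_h$ in $\mu$.

Since $\varphi^*$ is symmetric, all three see the sign vector $\varphi^*(y,y,y')=y$. Their sets of matched ports $X_1,X_2,X_3$ therefore belong to $K_h[y]$, and
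\[
\chi_{X_1}+\chi_{X_2}+\chi_{X_3}=2\chi_X+\chi_{X'}\quad\text{on }Z.
\]
The number $|(S\sd X')\cap Z|$ is an affine function of the restriction of $\chi_S$ to $Z$. By the choice of $X$,
\[
3\delta\le\sum_{k=1}^3|(X_k\sd X')\cap Z|=2\delta .
\]
Hence $\delta=0$. \qed

\section{Hardness}

Clearly $\Stable(\Gamma)$ belongs to NP. Theorem~\ref{thm:main}(1) follows from the three lemmas of this section. The first two use \emph{three-dimensional matching}: given disjoint sets $V_1,V_2,V_3$ of equal size and a set of triples in $V_1\times V_2\times V_3$, decide whether some of the triples partition $V_1\cup V_2\cup V_3$. This problem is NP-complete even if every element lies in at most three triples~\cite{GJ79}. We may assume that every element lies in at least one.

\begin{lemma}\label{lem:hard1}
If {\rm (S1)} fails, then $\Stable(\Gamma)$ is NP-hard, even on simple graphs.
\end{lemma}
\begin{proof}
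Fix a market $J$ with stable matchings $\sigma,\tau$ and a doctor $t$ who is matched in $\sigma$ but not in $\tau$. We may assume that $J$ is simple. Indeed, if its edges are numbered $1,\dots,m$, take copies $(v,i)$ of its vertices for $i\in\mathbb Z/m\mathbb Z$, and let the copies of the $j$th edge join $(d,i)$ to $(h,i+j)$. The result is simple, and $\sigma,\tau$ lift to it.

For each triple $T$ and each element $v$ of $T$, take a copy of $J$ with distinguished doctor $t_{T,v}$. Append a new hospital $g_{T,v}$ to the bottom of her list. Add doctors $b_{T,v}$ and $a_v$, and hospitals $g_v$ and $g'_v$. All new hospitals have one seat. The preferences are as follows, where parentheses denote ties.
\begin{align*}
b_{T,v}&\colon (g_{T,w}\mid w\in T)\succ g_v, & g_{T,v}&\colon t_{T,v}\succ(b_{T,w}\mid w\in T),\\
a_v&\colon (g_v,\ g'_v), & g_v&\colon (b_{T,v}\mid T\ni v)\succ a_v, & g'_v&\colon a_v .
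\end{align*}
Every new hospital has at most four ports.

Suppose that some triples form a partition. For each triple $T$ in it, use $\tau$ in its three copies of $J$, assign $t_{T,v}$ to $g_{T,v}$, and assign $b_{T,v}$ to $g_v$. For every other triple, use $\sigma$ and assign $b_{T,v}$ to $g_{T,v}$. Assign $a_v$ to $g'_v$. The hospitals in the copies of $J$ see what they see in $\sigma$ or $\tau$. Every new hospital is filled, all its better ports have sign $-1$, and no tied port has sign $1$. Thus the matching is stable.

Conversely, take a stable matching. Call $T$ \emph{chosen} if some $b_{T,v}$ is not matched within her first tie. Her three edges in this tie then have sign $1$, so each $g_{T,w}$ must hold $t_{T,w}$. Hence none of the three doctors $b_{T,w}$ is matched within her first tie.

The edges of $a_v$ have non-negative signs, so $g'_v$ holds $a_v$, and $g_v$ holds some $b_{T,v}$. This triple $T$ is chosen. If another chosen triple $T'$ contained $v$, then $b_{T',v}$ would be unmatched. Her edge to $g_v$ would have sign $1$ and be tied with the edge that $g_v$ holds, which is not allowed. Thus the chosen triples form a partition.
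\end{proof}

\begin{lemma}\label{lem:hard2}
If {\rm (S2)} fails, then $\Stable(\Gamma)$ is NP-hard.
\end{lemma}
\begin{proof}
Let $X,X'\in R[y]$ and $a_1\in X\sd X'$ violate the exchange axiom, where $R\in\Gamma$. Keeping $X$ and $a_1$ fixed, choose such an $X'$ for which $S:=X\sd X'$ is minimal. Then $|S|\ge3$, and
\begin{equation}\label{eq:fanout}
X''\in R[y]\ \text{ and }\ a_1\in X\sd X''\subseteq S\quad\Longrightarrow\quad X''=X'.
\end{equation}
Choose distinct $a_2,a_3\in S-a_1$. Put $\iota(a_2):=2$, $\iota(a_3):=3$, and $\iota(e):=1$ for all other $e\in Z(y)$.

For each triple $T$, create a hospital $h_T$ with rule $R$. Attach to each of its ports $e\notin Z(y)$ an anchor with sign $y_e$. For each $e\in Z(y)$ and each $v\in V_{\iota(e)}$, let $Q$ be the set of copies of $e$ at the hospitals $h_T$ with $v\in T$. Attach to $Q$ a counter with demand $(|Q|-1)\chi_X(e)+\chi_{X'}(e)$.

By Section~\ref{sec:gadgets}, a stable matching exists if and only if there are sets $X_T\in R[y]$ that meet all demands. The demands for $e\notin S$ say that $X\sd X_T\subseteq S$ for every $T$. The demand for $e\in S$ and $v\in V_{\iota(e)}$ says that $e\in X\sd X_T$ for exactly one $T\ni v$.

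Given a partition, we can take $X_T:=X'$ for its triples and $X_T:=X$ for the others. Conversely, given the sets $X_T$, choose the triples with $a_1\in X\sd X_T$. They cover each element of $V_1$ exactly once. By \eqref{eq:fanout}, they satisfy $X_T=X'$, so the demands for $a_2$ and $a_3$ show that they are disjoint in $V_2$ and $V_3$. Hence they form a partition.
\end{proof}

\begin{lemma}\label{lem:hard3}
If {\rm (S3)} fails, then $\Stable(\Gamma)$ is NP-hard.
\end{lemma}
\begin{proof}
A \emph{cut} is a pair $(d,\theta)$, where $d$ is a doctor and $\theta>0$ is not the rank of an edge of $d$. Its \emph{value} in a matching is $1$ if her level exceeds $\theta$, and $0$ otherwise. A market with a list of distinct cuts \emph{defines} a Boolean relation, namely the set of value vectors of its stable matchings.

If we place a cut between every two consecutive possible levels of each doctor, then the values determine the level vector, and this encoding commutes with $\max$, $\min$, and $\med$. Hence, for each of the three operations, some market defines a relation that is not closed under it. The relation $\{0\}$ is defined by an isolated doctor, and $\{1\}$ by one doctor with one one-seat hospital. Next, consider the cyclic market with three doctors and three one-seat hospitals, in which the $k$th choice of each doctor ranks her in place $4-k$. Giving every doctor her $k$th choice is stable for each $k$. The two cuts between the three choices of one doctor thus define a relation with exactly three members, which is not affine. Let $\Lambda$ consist of these six relations. By Lemma~\ref{lem:schaefer}, satisfiability over $\Lambda$ is NP-complete.

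We now show how to \emph{link} two cuts $(d_1,\theta_1)$ and $(d_2,\theta_2)$ with $d_1\ne d_2$, so that their values must agree. Split $d_i$ into a doctor $d_i^+$ with the edges of rank above $\theta_i$ and a doctor $d_i^-$ with those below. Add one-seat hospitals $g_1,g_2$. Join $d_i^+$ to $g_i$, and join $d_i^-$ to both $g_1$ and $g_2$, by edges of rank $\theta_i$. The preference of $g_i$ is $d_i^+\succ d_1^-\sim d_2^-$.

Consider a stable matching of the new market. Each $d_i^+$ is matched, since she is the first choice of $g_i$. If some $d_j^-$ is at neither $g_1$ nor $g_2$, then both her new edges have sign $1$, so $g_1,g_2$ hold $d_1^+,d_2^+$. Otherwise $g_1,g_2$ hold $d_1^-,d_2^-$, and both $d_i^+$ use old edges. In either case, deleting the new edges gives a matching $\mu$ of the old market in which the two cuts have the same value, and the levels of $d_i^+$ and $d_i^-$ are
\[
\max\{\ell_\mu(d_i),\theta_i\}\quad\text{and}\quad\min\{\ell_\mu(d_i),\theta_i\}.
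\]
Thus all old edges keep their signs, and $\mu$ is stable. Conversely, every stable matching in which the two cuts agree extends, by one of these two patterns, to a stable matching of the new market. Every other cut $(d_i,\theta)$ keeps its value if we move it to $d_i^+$ when $\theta>\theta_i$ and to $d_i^-$ when $\theta<\theta_i$. Hence linking can be repeated.

Given a conjunction of $\Lambda$-constraints, take a copy of the defining market for each constraint and a switch for each variable. For each occurrence of a variable, take a separate cut $(p,\theta)$ with $2<\theta<4$ in its switch, and link it to the corresponding cut of the constraint. The resulting market has polynomial size, and it has a stable matching if and only if the conjunction is satisfiable.
\end{proof}

\begin{corollary}\label{cor:matroid}
Let $\mathcal F$ be a non-empty hereditary family that is not the family of independent sets of a matroid. There is a strict order $\succ$ such that, if $\Gamma$ consists of $R(\mathcal F,\succ)$ and the one-seat rules with at most four ports, then $\Stable(\Gamma)$ is NP-complete, even on simple graphs.
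\end{corollary}
\begin{proof}
It suffices to impose the matroid augmentation axiom on sets $X,X'$ with $|X\setminus X'|=1$ and $|X'\setminus X|=2$ (see \cite[Chapter~39]{S03}). Hence there are $X=A+c$ and $X'=A+a+b$ in $\mathcal F$, with distinct $a,b,c\notin A$, such that $X+a,X+b\notin\mathcal F$. Rank the elements of $A$ first, followed by $a\succ c\succ b$.

Let $y$ be $0$ on $X$, $1$ on $b$, and $-1$ elsewhere. Let $y'$ be $0$ on $X'$, $1$ on $c$, and $-1$ elsewhere. The rule contains $(X,y)$, since $X+b\notin\mathcal F$ and $b$ is worse than every element of $X$. It contains $(X',y')$, since $b$ is the only element of $X'$ worse than $c$, and $X'+c-b=X+a\notin\mathcal F$. The slack of this pair is $-1$. Now apply Lemmas~\ref{lem:monotone} and~\ref{lem:hard1}.
\end{proof}

\section{Preferences over Sets of Doctors}\label{sec:utility}

A \emph{utility} is a function $u\colon2^P\to\mathbb R\cup\{-\infty\}$ with $u(\emptyset)$ finite. For $W\subseteq P$, let $\mathcal C_u(W)$ be the family of maximizers of $u$ among the subsets of $W$. Put $W(y):=\{e\mid y_e\ge0\}$. The rule $R_u$ consists of the configurations $(X,y)$ such that $X\in\mathcal C_u(W(y))$ and no member of $\mathcal C_u(W(y))$ contains a port of sign $1$. On a simple graph, this says that the hospital has no deviation with a set of doctors in which no participant loses and some participant gains. Every non-empty fiber $R_u[y]$ equals $\mathcal C_u(W(y))$.

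A vector $w\in\mathbb R^P$ is \emph{generic} if all its subset sums are distinct. Let $C^w_u(W)$ be the member of $\mathcal C_u(W)$ that maximizes $w$. It is the unique choice of the \emph{tie-breaking} $u+\varepsilon w$, where $\varepsilon>0$ is sufficiently small. We call $u$ \emph{nonexpansive} if
\begin{equation}\label{eq:nonexp}
\big|(W\setminus C^w_u(W))\sd(W'\setminus C^w_u(W'))\big|\le|W\sd W'|
\end{equation}
for every generic $w$ and all $W,W'\subseteq P$. By the triangle inequality, it suffices to check $W'=W+e$.

For a finite set $\mathcal U$ of utilities, let $\Gamma(\mathcal U)$ consist of the rules of its members, the rules of all their tie-breakings, and the one-seat rules with at most four ports. This is a finite set.

\begin{theorem}\label{thm:utility}
Let $\mathcal U$ be a finite set of utilities.
\begin{enumerate}
\item[(1)] If some $u\in\mathcal U$ is not nonexpansive, then $\Gamma(\mathcal U)$ violates {\rm (S1)}, and $\Stable(\Gamma(\mathcal U))$ is NP-complete, even on simple graphs.
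\item[(2)] Otherwise, $\Gamma(\mathcal U)$ satisfies {\rm (S1)}, {\rm (S2)}, and {\rm (S3)} with $\varphi=\med$. If, in addition, $u(X)\ne u(X+e)$ whenever $u\in\mathcal U$, $e\notin X$, and $u(X)$ is finite, then $\Stable(\Gamma(\mathcal U))$ is solvable in polynomial time.
\end{enumerate}
\end{theorem}

We need two observations. First, let $\gamma=(X,y)$ and $\gamma'=(X',y')$ be any configurations on $P$, and put $W:=W(y)$ and $W':=W(y')$. Then
\begin{equation}\label{eq:slack}
s(\gamma,\gamma')=|W\sd W'|-|(W\setminus X)\sd(W'\setminus X')|+|(X\sd X')\cap Z(y)\cap Z(y')|.
\end{equation}
Indeed, a port whose two states are $\M$ and a sign $t$ contributes $-t$ to both sides, and every other port contributes $0$ to both sides.

Second, we can combine three matchings explicitly. For configurations $(X_k,y_k)$, $k\in[3]$, define
\[
X^*:=\Big\{e\in\bigcup_k Z(y_k)\ \Big|\ e\in X_k\text{ for the least $k$ with }e\in Z(y_k)\Big\}.
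\]
Their \emph{$\varphi$-splice} is the configuration $(X^*\cap Z(y),y)$, where $y:=\varphi^*(y_1,y_2,y_3)$. Given matchings $\sigma_1,\sigma_2,\sigma_3$, put $\ell:=\varphi(\ell_{\sigma_1},\ell_{\sigma_2},\ell_{\sigma_3})$. Let each doctor $d$ follow the first $\sigma_k$ in which her level is $\ell(d)$. The resulting \emph{spliced matching} has level vector $\ell$. By construction, each hospital sees in it the $\varphi$-splice of the three configurations that it sees in $\sigma_1,\sigma_2,\sigma_3$.

\begin{lemma}\label{lem:utility}
Let $u$ be nonexpansive. Then the following statements hold.
\begin{enumerate}
\item[(1)] $R_u$ is monotone.
\item[(2)] $\mathcal C_u(W)$ is a delta-matroid for every $W\subseteq P$.
\item[(3)] $R_u$ contains the $\med$-splice of any three pairwise tight members of $R_u$.
\end{enumerate}
\end{lemma}
\begin{proof}
To break ties by a sequence of vectors means to choose a generic $w$ whose order on sets refines the lexicographic order given by these vectors. We omit the subscript $u$ of $\mathcal C$ and $C^w$.

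(1) Let $(X,y),(X',y')\in R_u$, and break ties by $y+y'$. The vector $y$ vanishes on every member of $\mathcal C(W(y))$, so $C^w(W(y))$ maximizes $y'$ over this family. Symmetrically, $C^w(W(y'))$ maximizes $y$ over $\mathcal C(W(y'))$. Hence replacing $X$ and $X'$ by these two sets does not increase the slack. After the replacement, the slack is non-negative by \eqref{eq:nonexp} and \eqref{eq:slack}.

(2) Let $X,X'$ be the ends of an edge of $\conv\mathcal C(W)$, named so that there is $a\in X\setminus X'$. Break ties first by a vector that is maximized exactly on this edge, and then by $\chi_{\{a\}}$. Then $C^w(W)=X$ and $C^w(W-a)=X'$. By \eqref{eq:nonexp}, we have $|(X\sd X')-a|\le1$. Now apply Lemma~\ref{lem:polytope}.

(3) Let the three configurations be $(X_k,y_k)$. Put $y:=\med(y_1,y_2,y_3)$, $W:=W(y)$, $W_k:=W(y_k)$, and $Z_k:=Z(y_k)$. For all $j,k$ and every $X\in\mathcal C(W_k)$, statement (1) and tightness give
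\[
y_j(X)\le-y_k(X_j)=y_j(X_k).
\]
Thus $X_k$ maximizes $y_1,y_2,y_3$ simultaneously over $\mathcal C(W_k)$. Let $\mathcal Q_k$ be the family of all members that do so. It is the set of maximizers of $y_1+y_2+y_3$, and hence a delta-matroid by (2) and Lemma~\ref{lem:polytope}.

Every $X\in\mathcal Q_k$ also maximizes $y$ over $\mathcal C(W_k)$. It suffices to check the edges of $\conv\mathcal C(W_k)$ leaving $\chi_X$. By (2), each has a direction $\alpha\chi_{\{e\}}-\beta\chi_{\{f\}}$ with $\alpha,\beta\in\{-1,0,1\}$. We have $\alpha(y_j)_e\le\beta(y_j)_f$ for each $j$. The median is monotone and commutes with multiplication by $\alpha$ and $\beta$, so $\alpha y_e\le\beta y_f$, as required.

Break ties by $y$, then by $y_1+y_2+y_3$, and then by $2\chi_{X^*}-\mathbf 1$. The last criterion minimizes the distance to $X^*$. Put $\widetilde X_k:=C^w(W_k)$ and $N_k:=W_k\setminus\widetilde X_k$. By the previous paragraph, $\widetilde X_k\in\mathcal Q_k$, so the configurations $(\widetilde X_k,y_k)$ are still pairwise tight. Then \eqref{eq:nonexp} and \eqref{eq:slack} give
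\begin{equation}\label{eq:iso}
|N_j\sd N_k|=|W_j\sd W_k|\quad\text{and}\quad(\widetilde X_j\sd\widetilde X_k)\cap Z_j\cap Z_k=\emptyset\qquad\text{for all }j,k.
\end{equation}

We claim that $\widetilde X_k=X^*\cap Z_k$. Let $P_k:=Z_k\setminus\bigcup_{j<k}Z_j$, so that $X^*\cap P_k=X_k\cap P_k$. Every $y_j$ is constant on $\mathcal Q_k$. Hence, if two members of $\mathcal Q_k$ differ in exactly two ports $e,f$, then $(y_j)_e=\pm(y_j)_f$ for all $j$, and so $e\in P_k$ if and only if $f\in P_k$. By Lemma~\ref{lem:product}, the set $(\widetilde X_k\setminus P_k)\cup(X_k\cap P_k)$ belongs to $\mathcal Q_k$. The last tie-breaking criterion therefore forces $\widetilde X_k$ to agree with $X^*$ on $P_k$. Every port of $Z_k$ lies in some $P_j$, so the second part of \eqref{eq:iso} proves the claim.

Finally, put $N:=W\setminus C^w(W)$. The set $W$ consists of the ports lying in at least two of $W_1,W_2,W_3$. For $j\ne k$, we obtain from \eqref{eq:nonexp} and \eqref{eq:iso} that
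\[
|N_j\sd N|+|N\sd N_k|\le|W_j\sd W|+|W\sd W_k|=|W_j\sd W_k|=|N_j\sd N_k|.
\]
Thus $N_j\cap N_k\subseteq N\subseteq N_j\cup N_k$, which means that $N$ consists of the ports lying in at least two of $N_1,N_2,N_3$. By the claim, a port $e\in X^*$ lies in $N_k$ if and only if $(y_k)_e=1$, and hence it lies in $N$ if and only if $y_e=1$. A port $e\notin X^*$ lies in $N_k$ if and only if $(y_k)_e\ge0$, and hence it lies in $N$ if and only if $y_e\ge0$. Therefore $C^w(W)=X^*\cap Z(y)$.

This set has $y$-value $0$, and it maximizes $y$ over $\mathcal C(W)$ by the first tie-breaking criterion. Since $y\ge0$ on $W$, no member of $\mathcal C(W)$ contains a port of sign $1$. Hence the splice belongs to $R_u$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:utility}]
(1) Suppose that \eqref{eq:nonexp} fails for $w,W,W'$. The rule of the tie-breaking by $w$ contains the configuration with matched set $C^w_u(W)$, sign $1$ on the rest of $W$, and sign $-1$ outside $W$. It also contains the analogous configuration for $W'$. For this pair the last term of \eqref{eq:slack} vanishes, so the slack is negative. Apply Lemmas~\ref{lem:monotone} and~\ref{lem:hard1}.

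(2) A tie-breaking of a nonexpansive utility is nonexpansive. A one-seat rule equals $R_u$, where $u$ is $0$ on the empty set, represents the weak order by positive values on singletons, and is $-\infty$ otherwise. This utility is nonexpansive, because a new applicant adds at most one port to the rejected set and removes none. Hence Lemma~\ref{lem:utility} applies to every rule in $\Gamma(\mathcal U)$.

Statements (1) and (2) of that lemma, together with Lemma~\ref{lem:monotone}, give (S1) and (S2). The configurations that a hospital sees in three stable matchings are pairwise tight by Lemma~\ref{lem:monotone}. By Lemma~\ref{lem:utility}(3), the spliced matching for $\med$ is stable, which gives (S3). The additional assumption makes all rules decisive, so Theorem~\ref{thm:main}(2) applies.
\end{proof}

A utility is \emph{strict} if its finite values are distinct. It then has a unique choice $C(W)$ from every set $W$. It is \emph{substitutable} if $W\setminus C(W)$ is monotone in $W$, and it satisfies the \emph{law of aggregate demand} if $|C(W)|$ is monotone in $W$~\cite{HM05}.

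\begin{corollary}\label{cor:lad}
Let $\mathcal U$ be a finite set of strict substitutable utilities. If all of them satisfy the law of aggregate demand, then $\Stable(\Gamma(\mathcal U))$ is solvable in polynomial time. Otherwise it is NP-complete, even on simple graphs.
\end{corollary}
\begin{proof}
For $e\notin W$, substitutability shows that the sets rejected from $W$ and $W+e$ differ in exactly $1+|C(W)|-|C(W+e)|$ ports. Thus \eqref{eq:nonexp} is equivalent to the law of aggregate demand.
\end{proof}

\section{Conclusion}

We have classified the existence problem for every finite set of decisive rules containing the one-seat rules with at most four ports. Decisiveness is used only to apply Lemma~\ref{lem:kkr}. Without it, Algorithm~\ref{alg:main} still reduces every case satisfying (S1)--(S3) to edge constraint problems with arbitrary delta-matroids, which are not covered by \cite{KKR19}.

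Two directions lie outside our model. One is rules with unboundedly many ports that are given by oracles, as in \cite{K22,K26}. The other is rules that require several ports to belong to the same doctor, as in matching with contracts.

\appendix

\section{Testing the Conditions}\label{app:test}

Conditions (S1) and (S2) can be read from the rules, the former by Lemma~\ref{lem:monotone}. Assume that both hold. We show that (S3) can then be decided. Call a triple of configurations of a rule in $\Gamma$ \emph{realizable} if a hospital with this rule sees them in three stable matchings of some market over $\Gamma$.

\begin{lemma}\label{lem:test}
Under {\rm (S1)} and {\rm (S2)}, condition {\rm (S3)} holds with $\varphi$ if and only if every rule contains the $\varphi$-splice of each of its realizable triples. Furthermore, realizability is decidable.
\end{lemma}
\begin{proof}
The spliced matching proves the ``if'' part. Conversely, assume (S3). Let a hospital $h$ see $(X_k,y_k)$ in stable matchings with level vectors $\ell_k$, for $k\in[3]$. Put $\ell:=\varphi(\ell_1,\ell_2,\ell_3)$ and $y:=y^\ell_h$. All four level vectors are candidates. Let $B$ be a component active at $\ell$, and let $k$ be least such that $B$ is active at $\ell_k$. By Lemma~\ref{lem:components}(1), we have $X^*\cap B=X_k\cap B$. Since $\varphi^*(y,y,y_k)=y$, Lemma~\ref{lem:closure}(2) gives $X^*\cap B\in K_h[y]|B$. By Lemma~\ref{lem:components}(2), the splice belongs to $K_h\subseteq R_h$.

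For the second statement, define the \emph{type} of an edge with respect to three matchings as the triple of its states. Define the \emph{kind} of a doctor as the order relations among $0$ and her three levels, together with the information which of her three assignments coincide. There are finitely many types and kinds. A kind determines the types of the at most three edges that the doctor uses. It also determines the set of types available for her other edges, and these can occur in any numbers.

Since parallel edges are allowed, a collection of doctors and of hospitals with prescribed triples can be joined into a market if and only if each type occurs equally often on both sides. Once the set of kinds that occur is fixed, the existence of such a collection containing the given triple is the feasibility of a finite integer linear system. We can try all sets of kinds.
\end{proof}

\section{Examples}

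In each example, $\Gamma$ also contains the one-seat rules with at most four ports.

{\bf Complements.}
Let $P=\{a,b\}$, $u(\emptyset)=u(P)=0$, and $u(\{a\})=u(\{b\})=-\infty$. This utility satisfies all assumptions of Theorem~\ref{thm:utility}(2). Placing one such hospital on each edge of an arbitrary graph of doctors gives the strongly stable roommates problem. With $u(P)=1$ we obtain the super-stable version, in which two indifferent agents also block. By Theorem~\ref{thm:utility}, these hospitals can be mixed with any finite set of other utilities that satisfy the same assumptions.

{\bf Tie-breakings are needed in Theorem~\ref{thm:utility}.}
On $\{a,b,c,d\}$, let $u$ be $3$ on $\{a,b\}$ and $\{c,d\}$, be $|X|$ on the other sets $X$ of size at most two, and be $-\infty$ otherwise. The rule $R_u$ is monotone. Indeed, if $y(X')>0$ for two of its members $(X,y),(X',y')$, then up to symmetry $X=\{a,b\}$, $y=(0,0,1,-1)$, and $X'=W(y')$ is $\{c\}$ or $\{a,c\}$. In this case $y(X')=1$ and $y'(X)\le-1$. However, the fiber at $y=\mathbf 0$ is $\{\{a,b\},\{c,d\}\}$, which is not a delta-matroid. Thus $R_u$ without its tie-breakings satisfies (S1) and still gives an NP-complete problem.

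{\bf The role of (S3).}
Consider rules in which no port is ever matched. They are decisive and monotone, and they satisfy (S2). By attaching each port with rank $3$ to the doctor $p$ of its own switch, we realize in one market all allowed sign vectors with entries $\pm1$. Hence the rule that allows exactly the permutations of $(1,-1,-1)$ violates (S3). The same markets show that the rules
\[
y\ne(1,1,1),\qquad y\ne(-1,-1,-1),\qquad y_a=-y_b
\]
can satisfy (S3) only with $\max$, only with $\min$, and only with $\med$, respectively.

They do satisfy (S3) with these operations. Each of the three rules contains the corresponding splices, so it remains to check one-seat rules. For $\med$, this is Lemma~\ref{lem:utility}(3). In a pairwise tight triple of a one-seat rule, either all three sets are empty or all are singletons. In the latter case, one configuration gives the port held in another the sign $1$, $0$, or $-1$ according as its own port is better, tied, or worse. Thus the $\max$-splice holds a worst and the $\min$-splice holds a best of the three ports, and both satisfy the rule. Hence none of the three operations can be omitted from Theorem~\ref{thm:main}.

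\end{document}
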